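# Little Bayesian Bootstraps with One More Observation than Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the subsets of the bag of little Bayesian bootstraps can be in a least squares problem with $p$ coefficients. For predictors with independent entries and homoskedastic errors, subsets of size $b=p+1$ are enough. At that size no little posterior is consistent, but the average of their credible interval lengths is asymptotically that of the full Bayesian bootstrap. In contrast, the subsampled double Bayesian bootstrap needs $b-p\to\infty$, and averaging classical standard errors needs $b/p\to\infty$. Under heteroskedasticity, the limiting variance interpolates between the sandwich and the model-based variance with weight $(1-p/b)^2$, and we give a correction. The predictors need only a bounded density and a finite variance.

## 1 Introduction

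Data-subsetting methods are attractive because they hold only $b$ of the $n$ observations in memory. In a regression with many predictors, a subset of affordable size may contain few more observations than there are coefficients. Theory that fixes the model and lets $b$ grow says little about this situation.

Barrientos and Peña (2017) proposed two subsetting approximations to the Bayesian bootstrap (BB) of Rubin (1981): the bag of little Bayesian bootstraps (BLBB) and the subsampled double Bayesian bootstrap (SDBB). These adapt the methods of Kleiner et al. (2014) and Sengupta et al. (2016), and all four are justified for a fixed functional. One of their experiments lies well outside that setting, with 101 regression coefficients and subsets of about 251 observations. There the BLBB misses the BB interval lengths by only 4.3%, while averaging the usual normal intervals over the subsets (their method ANS) misses them by 37.5%. We ask why, and how far $b$ can be reduced.

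We show that two effects of dimension cancel. As $p$ approaches $b$, the design becomes ill conditioned and the residuals shrink. If $k=b-p$ stays fixed, the scale of a little posterior is off by a random factor $\chi_k/\chi_{k+1}$, a ratio of independent chi variables. This factor has mean exactly one for every $k\ge1$. The BLBB averages interval lengths, and so it is consistent down to $b=p+1$. The SDBB mixes the little posteriors, and so it is not.

Existing results do not reach this range. Mammen (1993) justified the ordinary bootstrap when $p^{1+\delta}/n\to0$. El Karoui and Purdom (2018) and Clarté et al. (2024) showed that standard resampling methods fail when the dimension is proportional to the sample size. The closest work concerns the Eicker–White sandwich estimator, which is the limit of the bootstrap as the resample size grows with the data held fixed (Buja et al., 2019). Cattaneo et al. (2018) described its bias with many covariates, and Halkiewicz (2026) computed its limit in fixed-effects designs with uniform leverage. The variance formula in Theorem 1(i) is in the spirit of those results. Both papers keep the ratio of dimension to sample size away from one. We allow every $b>p$, and we treat the posterior itself with $n$, $b$ and $p$ growing together. For fixed $k$ we need a Gaussian limit for the null space of a random matrix. Nguyen and Vu (2018) proved such a limit for the normal vector to a hyperplane with sub-Gaussian entries, using a sampling argument of Tao and Vu (2010). We borrow that argument and combine it with a leverage bound that holds under a finite variance.

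Section 2 states the results, Section 3 compares them with the published experiments, and Section 4 discusses their scope. The proofs are in the supplementary material.

## 2 Data-subsetting with many predictors

We observe $n$ independent copies of $(Y,X,Z)$, where
$$Y=\theta X+\beta_0+Z^\top\beta+\varepsilon,\qquad X\in\mathbb R,\quad Z\in\mathbb R^{q}.$$
There are $p=q+2$ coefficients. The functional $T$ is the least squares coefficient of $X$. The following laws do not change with $n$.

* **(A1)** The entries of $Z$ are independent and identically distributed (iid), with mean 0, variance 1 and a bounded density.
* **(A2)** The pair $(X,\varepsilon)$ is independent of $Z$. The variable $X$ has mean 0, variance 1 and a bounded density. Also $E[\varepsilon\mid X]=0$, $E[\varepsilon^2\mid X]$ is bounded, and $\sigma^2=E\varepsilon^2>0$.

Let $\tau^2=E[X^2\varepsilon^2]$, so that $\tau=\sigma$ under homoskedasticity. Ratios of interval lengths are unchanged if we rescale $X$, add an affine function of $Z$ to it, or apply an invertible affine map to $Z$. With independent errors, our assumptions therefore cover every slope in a design with iid entries as in (A1). They also cover every contrast of slopes in a Gaussian design with any nonsingular covariance.

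Throughout, $p$ and $b$ depend on $n$, and
$$p<b\le n,\qquad b\to\infty,\qquad p/n\to0.\tag{1}$$
We write $k=b-p$ and
$$v(\kappa)=(1-\kappa)^2\tau^2+\{1-(1-\kappa)^2\}\sigma^2,\qquad 0\le\kappa\le1.$$

### 2.1 A single little Bayesian bootstrap

Take a subset of size $b$ with empirical measure $\mathbb P_b$. Let $P^{\rm BLBB}$ put ${\rm Dirichlet}(n/b,\dots,n/b)$ weights on its points. The *little posterior* $\Pi$ is the law, given the subset, of
$$\Delta=\sqrt n\,\{T(P^{\rm BLBB})-T(\mathbb P_b)\}.$$
For $b=n$ it is the centered BB posterior.

Let $\xi\in\mathbb R^b$ be the residual vector from regressing $X$ on $(1,Z)$ in the subset, and let $r$ be the residual vector of the full regression in the subset. The rescaled sandwich variance is
$$V=b\sum_{i=1}^b\xi_i^2r_i^2\big/|\xi|^4 .$$

**Example 1.** (Gaussian data) Suppose that $X$, $Z$ and $\varepsilon$ are independent and Gaussian. Put $u=\xi/|\xi|$ and $w=r/|r|$, so that
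$$V=\frac{|r|^2}{|\xi|^2}\cdot b\sum_i u_i^2w_i^2.\tag{2}$$
By Gram–Schmidt, $|r|\sim\sigma\chi_k$, $|\xi|\sim\chi_{k+1}$, and $(u,w)$ is a uniform orthonormal pair orthogonal to the constant vector. These three objects are independent. Now
$$E[\chi_k]\,E[\chi_{k+1}^{-1}]=\frac{\sqrt2\,\Gamma(\frac{k+1}2)}{\Gamma(\frac k2)}\cdot\frac{\Gamma(\frac k2)}{\sqrt2\,\Gamma(\frac{k+1}2)}=1.\tag{3}$$
Hence $E\sqrt V$ takes exactly the same value for all $2\le p<b$.

Our first result describes the actual posterior without Gaussianity. Let $\rho_k=\chi_k/\chi_{k+1}$, with independent numerator and denominator.

**Theorem 1.** *Assume (A1), (A2) and (1). Then the bounded Lipschitz distance between $\Pi$ and $N(0,V)$ tends to zero in probability. Moreover:*

1. *if $k\to\infty$ and $p/b\to\kappa\in[0,1]$, then $V\to v(\kappa)$ in probability;*
2. *if $k\ge1$ is fixed, then $V\to\sigma^2\rho_k^2$ in distribution.*

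We refer to these two cases as (i) and (ii). Taking $b=n$ shows that the centered BB posterior converges to $N(0,\tau^2)$.

### 2.2 Bag of little Bayesian bootstraps

Fix a level $1-a$, and let $z$ be the $1-a/2$ standard normal quantile. Choose $s\le n/b$ disjoint subsets at random. Let $L_j$ be the length of the equal-tailed $1-a$ interval of the $j$th little posterior. The BLBB reports $L^{\rm BLBB}=s^{-1}\sum_jL_j$ as an approximation to the corresponding length $L^{\rm BB}$.

**Theorem 2.** *Assume (A1), (A2) and (1). Suppose that $s+k\to\infty$, which holds automatically if $s=\lfloor n/b\rfloor$. Then*
$$\frac{L^{\rm BLBB}}{L^{\rm BB}}-\frac{\sqrt{v(p/b)}}{\tau}\to0\quad\text{in probability.}$$
*In particular, if $\tau=\sigma$, the ratio tends to one for every sequence of subset sizes in (1), including $b=p+1$. If $\tau\ne\sigma$, it tends to one if and only if $p/b\to0$.*

The conditions on $b-p$ and $s$ cannot be weakened. If $b=p$, the fit interpolates and every $L_j$ is zero. If $s$ and $k$ are both fixed, Theorem 1 shows that the ratio has a nondegenerate limit, namely $\sigma/\tau$ times an average of $s$ copies of $\rho_k$.

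### 2.3 Subsampled double Bayesian bootstrap

The SDBB draws a new subset for each posterior draw. Its centered posterior $\Pi^{\rm SDBB}$ is thus the average of $\Pi$ over all subsets of size $b$.

**Theorem 3.** *Assume (A1), (A2) and (1). In case (i), $\Pi^{\rm SDBB}$ converges weakly in probability to $N(0,v(\kappa))$. In case (ii), it converges to the law of $\sigma\rho_kG$, with $G$ an independent standard normal variable. Consequently, when $\tau=\sigma$, the SDBB has the same limit as the BB if and only if $b-p\to\infty$.*

By (3) and Jensen's inequality, $\rho_kG$ is strictly larger than $G$ in the convex order. Its variance is $k/(k-1)$, which is infinite when $b=p+1$.

### 2.4 Classical standard errors and a correction

On the same scale, ANS reports the average $L^{\rm ANS}$ of $2z\{b|r|^2/(k|\xi|^2)\}^{1/2}$ over the $s$ subsets.

**Theorem 4.** *Assume (A1), (A2), (1) and $p/b\to\kappa$. Then $L^{\rm ANS}\to2z\sigma/\sqrt{1-\kappa}$ in probability, with an infinite limit if $\kappa=1$. If $\kappa<1$, then*
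$$\widehat L^{\,2}=\frac kb\,(L^{\rm ANS})^2+\frac{b^2}{k^2}\Big\{(L^{\rm BLBB})^2-\frac kb\,(L^{\rm ANS})^2\Big\}$$
*satisfies $\widehat L^{\,2}/(L^{\rm BB})^2\to1$ in probability, whether or not $\tau=\sigma$.*

The correction uses only fits that the BLBB has already computed.

## 3 Comparison with the published experiments

The linear model simulated by Barrientos and Peña has iid Student-$t_3$ predictors and independent skew-normal errors. It satisfies our assumptions with $\tau=\sigma$, although its predictors have no third moment. The table compares their relative errors for interval lengths ($n=10{,}000$, $p=101$) with the limits in Theorems 2 and 4.

| $b$ | $p/b$ | BLBB, limit | BLBB, reported | ANS, limit | ANS, reported |
|---|---|---|---|---|---|
| $n^{0.6}$ | .40 | 0 | .043 | .294 | .375 |
| $n^{0.7}$ | .16 | 0 | .045 | .091 | .140 |
| $n^{0.8}$ | .06 | 0 | .053 | .033 | .073 |

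The reported values also contain sampling and Monte Carlo error; normal intervals from the full dataset have an error of .046. The limits account for the insensitivity of the BLBB to $b$ and for most of the deterioration of ANS.

## 4 Discussion

For least squares, the BLBB tolerates far smaller subsets than its fixed-dimensional theory suggests. The combination rule matters, since $E\rho_k=1$ while $E\rho_k^2>1$. Small subsets do have a price: without the correction of Theorem 4, the method gradually loses the robustness to heteroskedasticity that motivates the BB.

Our results concern centered posteriors and interval lengths. The average of the subset estimates is less efficient than the full least squares estimate when $p/b\not\to0$ (Dobriban and Sheng, 2021). Intervals should therefore be centered at the full estimate, which is obtained by adding cross-product matrices over all the subsets.

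The cancellation relies on the leverages being nearly equal. The proofs of Lemmas 5 and 7 also apply to any full-rank controls independent of $(X,\varepsilon)$, provided that $\limsup p/b<1$. When $\tau=\sigma$, they give a little posterior variance of $\sigma^2\Lambda+o_P(1)$, where $\Lambda\geq1$ is defined below. Unequal leverages thus make the intervals too wide. We have not treated logistic regression, errors whose variance depends on the controls, or the convergence of posterior moments.

## Supplementary Material

### S1 Notation and preliminary bounds

Constants $C$ depend only on the laws in (A1) and (A2) and on $a$. We write $\|\cdot\|$ for the Hilbert–Schmidt norm. By passing to subsequences, we may assume that case (i) or (ii) holds, and that $\alpha=n/b$ is bounded or tends to infinity.

Within a subset, let $x,\varepsilon\in\mathbb R^b$ collect the values of $X$ and the errors. Let $\mathbf Z$ be the $b\times q$ matrix with rows $z_i^\top$. Let $\widetilde M$ and $M$ be the orthogonal projections onto the complements of the column spaces of $\mathbf Z$ and $\mathbf U=[\mathbf 1,\mathbf Z]$. Almost surely, $M$ has rank $m=k+1\ge2$ and $\widetilde M$ has rank $d=m+1$. We have
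$$\xi=Mx,\qquad u=\xi/|\xi|,\qquad r=(M-uu^\top)\varepsilon.$$
Define
$$\ell_i=bM_{ii}/m,\qquad \Lambda=b^{-1}\sum_i\ell_i^2 .$$
The $\ell_i$ average to one, so $\Lambda\ge1$. We often use $\sum_jM_{ij}^2=M_{ii}$ and its consequence
$$\sum_{i,j}M_{ij}^4\le\sum_{i,j}M_{ij}^2M_{ii}M_{jj}\le\sum_iM_{ii}^3.\tag{4}$$

For $A\succeq0$, let ${\rm tr}_*A$ be the sum of all but the ten largest eigenvalues of $A$. It is the minimum of ${\rm tr}(PA)$ over projections $P$ of corank ten. Hence it is monotone and superadditive.

**Lemma 1.** *Let $y$ be a vector of any dimension, with iid entries from a fixed law of mean 0 and variance 1.*

*(a) The variables $(e^\top y)^2$, over all dimensions and unit vectors $e$, are uniformly integrable.*

*(b) For $A\succeq0$, $E|y^\top Ay/{\rm tr}A-1|\to0$ uniformly as $\|A\|/{\rm tr}A\to0$.*

*If the entries have a bounded density, then also:*

*(c) $E(\sqrt h/|Py|)^t\le C_t$ for $t>0$ and every projection $P$ of rank $h\ge t+1/2$.*

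*(d) $E({\rm tr}_*A/y^\top Ay)^5\le C$ whenever ${\rm tr}_*A>0$.*

*Proof.* (a) Split each entry into a bounded centered part and a centered remainder of small variance. The first part gives a bounded fourth moment, and the second a small second moment.

(b) The off-diagonal part of $y^\top Ay$ has second moment at most $2\|A\|^2$. Truncating $y_i^2$ at $t$, the centered diagonal part has $L^1$ norm at most $t\|A\|+2\,{\rm tr}A\cdot E[y_1^2;\,y_1^2>t]$.

(c) Rudelson and Vershynin (2015, Theorem 1.1) prove that if the independent entries of $y$ have densities bounded by $K_0$, then $Py$ has density at most $(CK_0)^h$ on the range of $P$. Thus $\Pr(|Py|\le\delta\sqrt h)\le(C\delta)^h$, and (c) follows by integration.

(d) Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $A$. Let $P_l$ project onto the $l$th complete group of eleven consecutive eigenvectors. Then $A\succeq\sum_la_{11l}P_l$ and $11\sum_la_{11l}\ge{\rm tr}_*A$. Apply Jensen's inequality, and then (c) with $h=11$ and $t=10$. ∎

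### S2 Leverages

**Lemma 2.** *Let $\mathbf Z$ be any $b\times q$ matrix with iid entries as in (A1), and let $d=b-q\ge1$. There are variables $\Upsilon,\Theta\ge0$ with $E\Upsilon\le C$ and $E\Theta\le C$ such that*
$$b^{-1}\sum_i(b\widetilde M_{ii}/d)^5\le\Upsilon^5\Theta.$$

*Proof.* If $q\le b/2$ or $q<22$, then $b/d\le22$ and the claim is trivial. Otherwise put $S=\mathbf Z^\top\mathbf Z$ and $S_i=S-z_iz_i^\top$, which is almost surely invertible. Since $S_i^{-1}\succeq S^{-1}$,
$$\widetilde M_{ii}=\frac1{1+z_i^\top S_i^{-1}z_i}\le\frac{\Theta_i}{{\rm tr}_*S^{-1}},\qquad\text{where}\quad\Theta_i=\frac{{\rm tr}_*S_i^{-1}}{z_i^\top S_i^{-1}z_i}.$$
Take $\Theta=b^{-1}\sum_i\Theta_i^5$ and $\Upsilon=b/(d\,{\rm tr}_*S^{-1})$. Lemma 1(d) gives $E\Theta\le C$.

To bound $E\Upsilon$, let $F=S^{-1}\mathbf Z^\top$. Then $FF^\top=S^{-1}$, so ${\rm tr}_*S^{-1}={\rm tr}_*(F^\top F)$. Choose $g=\lfloor q/11\rfloor$ disjoint sets $I$ of eleven indices, and let $F_I$ consist of the corresponding rows of $F$. The number ${\rm tr}_*(F_I^\top F_I)$ is the smallest eigenvalue of
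$$F_IF_I^\top=(S^{-1})_{II}=(\mathbf Z_I^\top M^{(I)}\mathbf Z_I)^{-1}.$$
Here $\mathbf Z_I$ holds the columns in $I$, and $M^{(I)}$ projects onto the complement of the other columns. This eigenvalue is at least $1/t_I$, where $t_I={\rm tr}(\mathbf Z_I^\top M^{(I)}\mathbf Z_I)$ has mean $11(d+11)$. By superadditivity and the Cauchy–Schwarz inequality,
$${\rm tr}_*S^{-1}\ge\sum_It_I^{-1}\ge g^2\Big/\sum_It_I.$$
Therefore $E\Upsilon\le(b/d)\cdot11(d+11)/g\le C$. ∎

Since $M\preceq\widetilde M$ and $d\le3m/2$, the lemma gives
$$b^{-1}\sum_i\ell_i^5=O_P(1).\tag{5}$$
Because the $\ell_i$ average to one, Hölder's inequality gives $\Lambda\le(b^{-1}\sum_i\ell_i^5)^{1/4}$. Hence
$$E\Lambda^{2/3}\le C\,E[\Upsilon^{5/6}\Theta^{1/6}]\le C.\tag{6}$$
For fixed $d$, the lemma also gives $\max_i\widetilde M_{ii}=O_P(b^{-4/5})$.

**Lemma 3.** *In case (i), $\Lambda\to1$ and $bm^{-2}\sum_{i,j}M_{ij}^4\to(1-\kappa)^2$ in probability.*

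*Proof.* If $\kappa=0$, the $M_{ii}\in[0,1]$ have average tending to one. Both claims follow, using (4). Suppose then that $\kappa>0$, so that $q\to\infty$. Put $A=S_1^{-1}$.

*Diagonal entries.* The number $1/A_{jj}$ is the squared norm of the $j$th column, with its first entry deleted, under an independent projection of rank $d$. By Lemma 1(b) and (c), $dA_{jj}\to1$ in probability, with bounded fourth moments. Hence $(d/q)\,{\rm tr}A\to1$ in $L^2$.

For $j\ne l$, $A_{jl}^2/(A_{jj}A_{ll})$ is the squared cosine between two independent columns under an independent projection of rank $d+1$. Their inner product has variance $d+1$, and their squared norms are $d\{1+o_P(1)\}$. The cosine therefore tends to zero in probability, and $d^2EA_{jl}^2\to0$. Thus
$$E\|A\|^2=o(q^2/d^2).\tag{7}$$
Lemma 1(b) now gives $z_1^\top Az_1=(q/d)\{1+o_P(1)\}$, and so $b\widetilde M_{11}/d\to1$ in probability. This nonnegative variable has mean one by exchangeability, so it converges in $L^1$.

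Write $\widetilde M-M=ee^\top$ with $|e|=1$. Removing this term changes the $\ell_i$ by $1/m$ on average, so $b^{-1}\sum_i|\ell_i-1|\to0$ in probability. By (5) and interpolation, $b^{-1}\sum_i\ell_i^t\to1$ for $t=2,3,4$. Therefore
$$\Lambda\to1,\qquad bm^{-2}\sum_iM_{ii}^4\to(1-\kappa)^2.$$

*Off-diagonal entries.* If $\kappa=1$, then (4) bounds the whole sum $bm^{-2}\sum_{i,j}M_{ij}^4$ by $(m/b)\,b^{-1}\sum_i\ell_i^3$, which tends to zero.

Let $0<\kappa<1$. By exchangeability,
$$b^{-1}E\sum_{i\ne j}M_{ij}^4\le E\max_{j\ne1}M_{1j}^2.$$
Since $Ee_1^2=1/b$, it suffices to show that $\max_{j\ne1}|\widetilde M_{1j}|\to0$ in probability. For $j\neq1$ we have $|\widetilde M_{1j}|\le|c_j^\top z_1|$, where the vectors $c_j=Az_j$ are independent of $z_1$. They satisfy $\sum_{j\ne1}|c_j|^2={\rm tr}A=O_P(1)$. Also $|c_j|^2\le\|A\|\,z_j^\top Az_j\le\|A\|$, which is $o_P(1)$ by (7). For $\delta>0$, a union bound gives
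$$\Pr\Big(\max_{j\ne1}|c_j^\top z_1|>\delta\ \Big|\ z_2,\dots,z_b\Big)\le\frac{{\rm tr}A}{\delta^2}\sup_{|f|=1}E_{z_1}\big[(f^\top z_1)^2;\,(f^\top z_1)^2>\delta^2/\|A\|\big].$$
This is $o_P(1)$ by Lemma 1(a). ∎

For a projection $P$ on $\mathbb R^h$, define
$$\Psi(P)=\sup\Big|h\sum_iy_i^2\tilde y_i^2-1\Big|,$$
where the supremum is over orthonormal pairs $y,\tilde y$ in the range of $P$.

**Lemma 4.** *In case (ii), $\Psi(M)\to0$ in probability.*

*Proof.* Since $\Psi(M)\le\Psi(\widetilde M)$, we work with $\widetilde M$, whose rank $d$ is fixed. Fix $h>d$ and a set $J$ of $h$ row indices. Let $P_J$ project onto the restriction of $\ker\mathbf Z^\top$ to the coordinates in $J$.

*The restriction is asymptotically uniform.* Let $\mathbf Z^J$ and $\mathbf Z^{-J}$ contain the rows in and outside $J$. Let the columns of the $q\times(h-d)$ matrix $O$ be an orthonormal basis of $\ker\mathbf Z^{-J}$, chosen as a function of $\mathbf Z^{-J}$. A vector $y\in\mathbb R^J$ extends to an element of $\ker\mathbf Z^\top$ exactly when $(\mathbf Z^JO)^\top y=0$.

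Lemma 2, applied to the transpose of $\mathbf Z^{-J}$, shows that the largest row norm of $O$ tends to zero in probability. By Lindeberg's theorem, conditionally on $O$, the $h\times(h-d)$ matrix $\mathbf Z^JO$ converges in law to a standard Gaussian matrix. Hence $P_J$ converges in law to a uniformly distributed projection $H_h$ of rank $d$ on $\mathbb R^h$.

*The restriction determines $\Psi$ approximately.* Write $\widetilde M=\widetilde N\widetilde N^\top$ with $\widetilde N$ of size $b\times d$, and let $n_i^\top$ be the rows of $\sqrt b\,\widetilde N$. For a positive definite $\Sigma$ and a four-tensor $\mathcal T$, set
$$\psi(\Sigma,\mathcal T)=\sup\big\{|\mathcal T(f,f,g,g)-1|:\ f^\top\Sigma f=g^\top\Sigma g=1,\ f^\top\Sigma g=0\big\}.$$
This function is continuous. Evaluated at the averages of $n_in_i^\top$ and $n_i^{\otimes4}$ over all $i$, it equals $\Psi(\widetilde M)$; the first of these averages is $I$. Evaluated at the averages over $J$, it equals $\Psi(P_J)$.

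By exchangeability we may draw $J$ uniformly, independently of $\mathbf Z$. Lemma 2 gives $b^{-1}\sum_i|n_i|^8=O_P(1)$. By Chebyshev's inequality, the averages over $J$ are then within $O_P(h^{-1/2})$ of the full averages, uniformly in $b$. Therefore, for each $\delta>0$,
$$\lim_{h\to\infty}\limsup_{n\to\infty}\Pr\{|\Psi(\widetilde M)-\Psi(P_J)|>\delta\}=0.$$

Finally, $H_h$ projects onto the range of an $h\times d$ standard Gaussian matrix. The law of large numbers for its rows gives $\Psi(H_h)\to0$ in probability as $h\to\infty$, because $E(f^\top G)^2(g^\top G)^2=1$ for orthonormal $f,g$ and $G\sim N(0,I_d)$. Let $n\to\infty$ and then $h\to\infty$. ∎

### S3 The sandwich variance

In this section and the next, $o_P$ statements are proved conditionally on $\mathbf Z$, uniformly on the event $b^{-1}\sum_i\ell_i^5\le C_0$. By (5), this suffices. Put $\omega_i=\sqrt b\,\xi_ir_i/|\xi|^2$, so that $V=\sum_i\omega_i^2$.

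**Lemma 5.** *In case (i), $\max_i|\omega_i|$ and $\sum_iu_i^4$ are $o_P(1)$, and*
$$V=\sigma^2\Lambda+(\tau^2-\sigma^2)\,bm^{-2}\sum_{i,j}M_{ij}^4+o_P(1).\tag{8}$$

*Proof.* Lemma 1(b) gives $|\xi|^2/m\to1$. Since $u_i^2\le M_{ii}$, for every $t>0$ we have
$$\sum_iu_i^2\xi_i^2\le\frac{t^2}{|\xi|^2}\sum_iM_{ii}^2+\sum_iM_{ii}\,\xi_i^2\,1\{\xi_i^2>tM_{ii}\}.$$
By Lemma 1(a), the mean of the last sum is an arbitrarily small multiple of $\sum_iM_{ii}^2=\Lambda m^2/b$ when $t$ is large. Hence $\sum_iu_i^2\xi_i^2=o_P(m^2/b)$, and so $\sum_iu_i^4=o_P(1)$.

Let $\eta=M\varepsilon$. Then $\xi_ir_i=\xi_i\eta_i-(u^\top\varepsilon)u_i\xi_i$, and $u^\top\varepsilon=O_P(1)$ by (A2). It is therefore enough to prove the remaining claims with $\omega_i$ replaced by $\omega_i'=\sqrt b\,\xi_i\eta_i/m$. Direct expansion gives
$$E\xi_i^2\eta_i^2=\sigma^2M_{ii}^2+(\tau^2-\sigma^2)\sum_jM_{ij}^4.$$
So the main terms in (8) equal $E|\omega'|^2$. It remains to show that $|\omega'|^2$ concentrates and that $\max_i|\omega_i'|\to0$.

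*Truncation.* Let $f,g$ be centered functions of $(X,\varepsilon)$, evaluated along the subset. The same expansion gives
$$bm^{-2}\sum_iE(Mf)_i^2(Mg)_i^2\le\Lambda\,\{E[f^2g^2]+3E[f^2]E[g^2]\}.$$
Multiply $X$ and $\varepsilon$ by $1\{|X|\le t,|\varepsilon|\le t\}$ and recenter. Since $\omega'$ is bilinear in $(x,\varepsilon)$ and $E[X^2\varepsilon^2]<\infty$, the last bound shows that $\omega'$ changes by a vector of arbitrarily small mean squared norm when $t$ is large. We may thus assume that $X$ and $\varepsilon$ are bounded and centered. Then $E\xi_i^{2l}+E\eta_i^{2l}\le C_{l,t}M_{ii}^l$ for each integer $l\ge1$.

*Bounded variables.* We have $E\sum_i\omega_i'^4=O(b^2m^{-4}\sum_iM_{ii}^4)=O(1/b)$, which controls the maximum.

Replacing the $j$th pair $(x_j,\varepsilon_j)$ by an independent copy changes $\sum_i\xi_i^2\eta_i^2$ by at most a constant times
$$\Big|\sum_iM_{ij}\xi_i\eta_i^2\Big|+\Big|\sum_iM_{ij}\xi_i^2\eta_i\Big|+\sum_iM_{ij}^2\zeta_i,\qquad \zeta_i=\xi_i^2+\eta_i^2+M_{ii}.$$
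Square this and sum over $j$. Because $M$ is a contraction, the first two terms contribute at most a constant times $\sum_i(\xi_i^2\eta_i^4+\xi_i^4\eta_i^2)$. By the Cauchy–Schwarz inequality, the third contributes at most a constant times $\sum_iM_{ii}\zeta_i^2$. The Efron–Stein inequality yields
$${\rm Var}\,|\omega'|^2=O\Big(b^2m^{-4}\sum_iM_{ii}^3\Big)=O(1/m)\to0.\qquad∎$$

**Lemma 6.** *In case (ii), $\max_i|\omega_i|$ and $\sum_iu_i^4$ are $o_P(1)$, and $V\to\sigma^2\rho_k^2$ in distribution.*

*Proof.* Write $M=NN^\top$ with $N$ of size $b\times m$. We have $\max_iM_{ii}=O_P(b^{-4/5})$ and $E[X\varepsilon]=0$. By Lindeberg's theorem, $(N^\top x,N^\top\varepsilon/\sigma)$ converges in law to two independent standard Gaussian vectors in $\mathbb R^m$. Hence $|r|/|\xi|\to\sigma\rho_k$ in law. The limit of $V$ follows from (2) and Lemma 4. The other claims follow from $u_i^2\le M_{ii}$ and $\omega_i^2\le bM_{ii}^2|r|^2/|\xi|^2$. ∎

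### S4 Linearization and proof of Theorem 1

Weighted least squares is invariant to the scale of the weights. We may therefore use $W={\rm diag}(W_i)$, with $W_i$ iid Gamma of shape and rate $\alpha$. Partialling out the controls gives
$$\Delta=\sqrt n\,\frac{\xi^\top M_Wr}{\xi^\top M_W\xi},\qquad M_W=W-W\mathbf U(\mathbf U^\top W\mathbf U)^{-1}\mathbf U^\top W=(MW^{-1}M)^+.\tag{9}$$
Here $+$ denotes the pseudoinverse. The last identity holds because $W^{1/2}\mathbf U$ and $W^{-1/2}N$ span orthogonal complements. In particular $0\preceq M_W\preceq MWM$.

**Lemma 7.** *There is a positive multiple $K$ of $M_W$ such that*
$$K=M+MDM+R,$$
*where $D$ is diagonal with iid centered entries, $\alpha ED_1^2\to1$, $\alpha^2ED_1^4=O(1)$, and $E_W\|R\|^2=o(m^2/n)$. Moreover, for $\alpha\ge10$, $c=\alpha/(\alpha-1)$ and every projection $M$,*
$$E_W\|cM_W-M\|^2\le C\Lambda m^2/n.\tag{10}$$

*Proof.* Suppose first that $\alpha$ is bounded. Then $p/b\to0$ and $m^2/n\asymp b$. Take $K=M_W$ and $D=W-I$. The matrix $-R=MWM-M_W$ has rank at most $p$ and lies between $0$ and $MWM$. So $\|R\|^2$ is at most the sum of the $p$ largest $W_i^2$, which is at most $(p\sum_iW_i^4)^{1/2}$. Its mean is $O(\sqrt{pb})=o(b)$.

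Now let $\alpha\ge10$. Take $K=cM_W$ and $D_i=1-1/(cW_i)$. The inverse Gamma moments give $ED_i=0$, $ED_i^2=1/(\alpha-2)$ and $ED_i^4\le C/\alpha^2$. Put $B=MDM$ and $B'=M(W-I)M$. Expanding the traces and using (4) gives
$$E_W{\rm tr}B^2\le\frac C\alpha\sum_iM_{ii}^2,\qquad E_W{\rm tr}B^4\le\frac C{\alpha^2}\sum_iM_{ii}^3,$$
and the same bounds hold for $B'$.

On the range of $M$, let $\lambda_j$ and $\mu_j$ be the decreasingly ordered eigenvalues of $B$ and $B'$. By (9), $K=(M-B)^+$. Its eigenvalues are $\nu_j=1/(1-\lambda_j)$, and those of $R=K-M-B$ are $\lambda_j(\nu_j-1)$. Since $K\preceq c(M+B')$, Weyl's monotonicity theorem gives
$$1+\lambda_j\le\nu_j\le c(1+\mu_j).$$
Thus $|\nu_j-1|\le|\lambda_j|+c|\mu_j|+c-1$, and
$$E_W\|R\|^2\le C\,E_W\big({\rm tr}B^4+{\rm tr}B'^4+\alpha^{-2}{\rm tr}B^2\big)\le\frac{C}{\alpha^2}\sum_iM_{ii}^2=\frac{C\Lambda m^2}{n\alpha}.$$
This proves the expansion when $\alpha\to\infty$. Together with the bound on ${\rm tr}B^2$, it also proves (10). ∎

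*Proof of Theorem 1.* Statements (i) and (ii) follow from Lemmas 3, 5 and 6. It remains to prove the normal approximation.

Since $\xi^\top r=0$, (9) becomes
$$\Delta=\sqrt n\,\frac{\xi^\top Dr+\xi^\top Rr}{\xi^\top K\xi}.$$
Given $(x,\mathbf Z,W)$, the errors are independent and centered, with bounded variances. Hence, for any symmetric $A=MAM$ that depends only on $(\mathbf Z,W)$,
$$E[(\xi^\top Ar)^2\mid x,\mathbf Z,W]\le C|Ax|^2,\qquad E[|Ax|^2\mid\mathbf Z,W]=\|A\|^2.\tag{11}$$
Lemma 1(c) gives $m/|\xi|^2=O_P(1)$. Taking $A=R$ in (11), we obtain
$$\sqrt n\,\xi^\top Rr/|\xi|^2=o_P(1),\qquad |\xi^\top R\xi|/|\xi|^2\le|Rx|/|\xi|=o_P(1).$$
Also, $u^\top Du$ is centered, with conditional variance $O(\sum_iu_i^4)=o_P(1)$. Therefore $\xi^\top K\xi/|\xi|^2\to1$ in probability, and
$$\Delta=\sum_i\omega_i\sqrt\alpha\,D_i+o_P(1)$$
jointly in the data and the weights. We have $\sum_i\omega_i^2=V=O_P(1)$ and $\max_i|\omega_i|=o_P(1)$. Lyapunov's theorem, applied conditionally on the data, completes the proof. ∎

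### S5 Proofs of Theorems 2–4

To average over subsets, we must exclude rare subsets with very long intervals.

**Lemma 8.** *If $\alpha\ge10$, then $EL_1^{4/3}\le C$.*

*Proof.* Let $K=cM_W$. The Cauchy–Schwarz inequality gives $|\xi|^4\le(\xi^\top K\xi)(\xi^\top K^+\xi)$. Hence
$$|\Delta|\le\sqrt n\,H\,\frac{|\xi^\top(K-M)r|}{|\xi|^2},\qquad H=\sum_i\frac{u_i^2}{cW_i},\qquad E_WH=1.$$
Apply Markov's inequality to $H$ and to $\{\xi^\top(K-M)r\}^2$, conditionally on the data, each with exceptional probability $a/5$. This bounds both endpoints of the interval and gives
$$L_1^2\le Cn\,E_W\{\xi^\top(K-M)r\}^2/|\xi|^4.$$
Let $\mathcal E=nE_W(K-M)^2$. By (10), ${\rm tr}\,\mathcal E\le C\Lambda m^2$. By (11) and Jensen's inequality,
$$E[L_1^{4/3}\mid\mathbf Z]\le C\,E\big[(x^\top\mathcal Ex)^{2/3}|\xi|^{-8/3}\mid\mathbf Z\big].$$

If $m\ge9$, Hölder's inequality and Lemma 1(c) bound the right side by
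$$C({\rm tr}\,\mathcal E)^{2/3}\big(E[|\xi|^{-8}\mid\mathbf Z]\big)^{1/3}\le C\Lambda^{2/3}.$$
If $2\le m\le8$, use $x^\top\mathcal Ex\le|\xi|^2\,{\rm tr}\,\mathcal E$. The right side is then at most $C\Lambda^{2/3}E[|\xi|^{-4/3}\mid\mathbf Z]\le C\Lambda^{2/3}$. In both cases, (6) finishes the proof. ∎

*Proof of Theorem 2.* By Theorem 1, $L_j-2z\sqrt V\to0$ in probability for each subset, because the limit of $V$ is almost surely positive. In particular $L^{\rm BB}\to2z\tau$. The subsets are disjoint and chosen independently of the data, so $L_1,\dots,L_s$ are iid.

In case (i), $L_1\to2z\sqrt{v(\kappa)}$ in probability. If $\alpha$ is bounded, so is $s$, and the average has the same limit. If $\alpha\to\infty$, Lemma 8 upgrades the convergence to $L^1$, and again the average has the same limit.

In case (ii), we have $\alpha\to\infty$, $s\to\infty$ and $p/b\to1$. Here $L_1\to2z\sigma\rho_k$ in law. Lemma 8 and (3) give $EL_1\to2z\sigma=2z\sqrt{v(1)}$. The weak law of large numbers for uniformly integrable triangular arrays gives $L^{\rm BLBB}-EL_1\to0$ in probability.

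The remaining assertions follow from the form of $v$. If $s=\lfloor n/b\rfloor$ and $k$ is bounded, then $s\to\infty$ because $p/n\to0$. ∎

*Proof of Theorem 3.* Fix a bounded Lipschitz function $f$. The quantity $\int f\,d\Pi^{\rm SDBB}$ is a $U$-statistic of order $b$ with bounded kernel $\int f\,d\Pi$. By Theorem 1, its mean converges to the expectation of $f$ under the stated limit. By Hoeffding (1948), its variance is at most $b/n$ times the variance of the kernel. In case (i) the variance of the kernel tends to zero, and in case (ii) $b/n\to0$. The last assertion holds because a nondegenerate scale mixture of centered normal laws is not normal. ∎

*Proof of Theorem 4.* If $k\to\infty$, Lemma 1(b) gives $|\xi|^2/m\to1$ and
$$|r|^2/k=\{|M\varepsilon|^2-(u^\top\varepsilon)^2\}/k\to\sigma^2$$
in probability. Each term of $L^{\rm ANS}$ therefore converges to $2z\sigma/\sqrt{1-\kappa}$. If $k$ is fixed, each term diverges in probability, by the proof of Lemma 6.

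For $\kappa<1$, the terms have second moments at most $Cb\,E|\xi|^{-2}\le C$, so their average has the same limit. For $\kappa=1$, the terms are nonnegative and iid, so their average also diverges. Finally, for $\kappa<1$, Theorem 2 gives
$$\frac{\widehat L^{\,2}}{4z^2}\to\sigma^2+\frac{v(\kappa)-\sigma^2}{(1-\kappa)^2}=\tau^2 .\qquad∎$$
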